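# Tight Generalization Bounds for Interpolation in Realizable Stochastic Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In realizable stochastic convex optimization, some point of zero training loss also has zero population loss. We ask how well a learner can do if it must return a point of zero training loss but may select it by any rule. We first prove lower bounds for every such rule, given $n$ examples in dimension $d$. The excess risk is $\Omega(1)$ when $d\ge400n$, even for smooth losses. For smaller $d$ it is $\Omega(\sqrt d/n)$ for smooth losses and $\Omega(d^{3/4}/n)$ for Lipschitz losses. Next, we show that the minimum-norm interpolator attains these two rates whenever $n\ge2d$, improving the known bound $O(d/n)$. The sample complexity of the best empirical risk minimization rule is therefore $\Theta(d+\sqrt d/\epsilon)$ for smooth losses and $\Theta(d+d^{3/4}/\epsilon)$ for Lipschitz losses. The lower bounds use a replicated instance, as do Zhang, Teng and Zhang (2023). The upper bounds follow from a new inequality for intersections of random convex sets.

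## 1 Introduction

Large models are often trained until the training loss vanishes. Many parameter vectors achieve this and some of them predict badly, so success is usually credited to an implicit bias that selects a good one. We study how much any such selection can achieve in stochastic convex optimization (SCO).

The worst selection is well understood. Shalev-Shwartz et al. (2009) showed that an empirical risk minimizer (ERM) can fail on a learnable problem. For Lipschitz losses, Feldman (2016) showed that the worst ERM needs $\Omega(d/\epsilon)$ examples, and Carmon et al. (2024) proved that $\tilde O(d/\epsilon+1/\epsilon^2)$ examples suffice for every ERM.

Less is known about the best selection. In Feldman's instances the origin is a perfect ERM, and he asked whether the bad minimizer can be made unique. Shalev-Shwartz et al. had achieved this in exponential dimension. Burla and Livni (2026) achieved it in dimension $6n$ with nonsmooth losses, and left smooth losses open. No construction of this kind is possible in the *realizable* setting, where one point minimizes every loss and is therefore always an ERM.

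Realizability is also the setting in which interpolation looks most harmless. For smooth losses, suitably stopped gradient methods have excess risk $O(1/n)$ in every dimension (Srebro et al., 2010; Lei and Ying, 2020). Zhang, Teng and Zhang (2023) studied gradient descent (GD) and its stochastic version (SGD) over longer training horizons. They showed that this rate persists in dimension one and, up to logarithms, in linear regression. For an optimally chosen interpolation rule and general losses, the best upper bound we know is $O(d/n)$, which follows from Calafiore and Campi (2005). We know of no lower bound beyond those that hold for all learners. *How many examples does the best interpolating learner need, and must the answer depend on the dimension?*

We answer this question up to constant factors. Our construction resembles the lower-bound scheme of Zhang, Teng and Zhang. They take a realizable instance with weakly coupled coordinates, which is hard only on an exponentially unlikely sample. They then replicate it as many times as the reciprocal of that probability, so that about one copy is hard. We show that a similar calibration can defeat every selection rule: a single bad copy can be made indistinguishable from the true solution, and it cannot be averaged away.

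**Our contributions.** Table 1 collects the results.

- We prove that every interpolating learner has constant worst-case risk in dimension linear in $n$, although the losses are smooth and realizable.
- For $n\ge2d$ we determine the optimal risk of interpolation, and show that the minimum-norm interpolator attains it:
  1. for smooth losses it is $\Theta(\sqrt d/n)$;
  2. for Lipschitz losses it is $\Theta(d^{3/4}/n)$.
- For quadratic losses we show that the optimal risk is $\Theta(\min\{1,\log(d+1)/n\})$ for all $n$ and $d$.

**Notations.** We write $[n]=\{1,\dots,n\}$. Norms and distances are Euclidean, $w(a)$ is the $a$-th coordinate of $w$, and $\operatorname{conv}$ is the convex hull. Asymptotic notation hides absolute constants only. All maps are assumed measurable.

## 2 Preliminaries

Let $f:\mathbb R^d\times\mathcal Z\to[0,\infty)$ be convex in its first argument. A sample $S=(z_1,\dots,z_n)$ is drawn i.i.d. from an unknown distribution $D$. The population and empirical risks are
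$$F(w)=\mathbb E_{z\sim D}f(w,z),\qquad F_S(w)=\frac1n\sum_{i=1}^nf(w,z_i).$$

### 2.1 Realizable Stochastic Convex Optimization

**Definition 1.** The distribution $D$ is *realizable* if some $w^*$ with $\|w^*\|\le1$ satisfies $f(w^*,z)=0$ almost surely.

Under this normalization the excess risk of $w$ is $F(w)$. We call $f$ *smooth* if every $f(\cdot,z)$ has a 1-Lipschitz gradient, and *quadratic* if in addition every $f(\cdot,z)$ is a polynomial of degree at most two. We call $f$ *Lipschitz* if every $f(\cdot,z)$ is 1-Lipschitz.

Let $C_z=\{w:f(w,z)=0\}$, a closed convex set. Put $\ell(t)=t^2/2$ in the smooth and quadratic cases, and $\ell(t)=t$ in the Lipschitz case. Whenever $C_z$ is nonempty,
$$f(w,z)\le\ell\big(\operatorname{dist}(w,C_z)\big).\tag{1}$$
Conversely, for any nonempty closed convex sets $C_z$, the right side of (1) is a convex loss that is smooth or Lipschitz, respectively. The smooth version is quadratic when the sets are affine. Our hard instances all have this form, so we specify only their sets.

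### 2.2 Interpolating Learners

A learner $\mathcal A$ maps $S$, possibly at random, to a point $\mathcal A[S]\in\mathbb R^d$. It knows $f$ and has unlimited computation.

**Definition 2.** A learner is *interpolating* if $F_S(\mathcal A[S])=0$ almost surely under every realizable distribution.

Thus the interpolating learners are exactly the ERM rules on realizable data. One example is the *minimum-norm interpolator*
$$w_n=\arg\min\{\|w\|:w\in C_{z_1}\cap\dots\cap C_{z_n}\},\qquad w_0=0.$$
For each class of losses, the optimal risk of interpolation is
$$R(n,d)=\sup_f\ \inf_{\mathcal A\text{ interpolating}}\ \sup_{D\text{ realizable}}\mathbb E\,F(\mathcal A[S]).$$
We write $R_{\rm quad}$, $R_{\rm sm}$ and $R_{\rm Lip}$ for the three classes.

| Losses | Best unrestricted learner | Best interpolating learner, $d\le n/2$ | Best interpolating learner, $d\ge400n$ |
|---|---|---|---|
| Quadratic | $1/n$ | $\log(d+1)/n$ | $\min\{1,\log(d+1)/n\}$ |
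| Smooth | $1/n$ | $\sqrt d/n$ | $1$ |
| Lipschitz | $\sqrt{\min\{d,n\}}/n$ | $d^{3/4}/n$ | $1$ |

*Table 1. Optimal expected excess risk in realizable SCO. Every entry is tight up to constants. The unrestricted rates are included for comparison and proved in Lemma 15.*

## 3 Overview of Results: Dimension $d$ and the Cost of Interpolation

Our upper and lower bounds combine as follows.

**Corollary 3.** *There are absolute constants $c,C,\epsilon_0>0$ such that the following holds for all $d\ge1$ and $0<\epsilon\le\epsilon_0$. Let*
$$n_{\rm quad}=\frac{\log(d+1)}{\epsilon},\qquad n_{\rm sm}=d+\frac{\sqrt d}{\epsilon},\qquad n_{\rm Lip}=d+\frac{d^{3/4}}{\epsilon}.$$
*In each of the three classes, $R_\bullet(n,d)>\epsilon$ when $n\le c\,n_\bullet$, and the minimum-norm interpolator has expected risk at most $\epsilon$ when $n\ge C\,n_\bullet$.*

So the choice among interpolators helps, but only partly. For Lipschitz losses it improves Feldman's $d/\epsilon$ to $d+d^{3/4}/\epsilon$. No choice removes the need for $\Omega(d)$ examples, although unrestricted learners have dimension-free sample complexity. For smooth losses, interpolation still costs a factor $\sqrt d$ when $n$ is arbitrarily large compared with $d$.

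For each $n$ and $d$, our lower bounds use one loss and one finite family of distributions, both of which the learner may know. Which member of the family is hard depends on the learner. This is unavoidable, since a learner tailored to a single distribution can return $w^*$. The family must also depend on $n$: for a fixed smooth instance, (1) and (2) below give $\sum_n\mathbb EF(w_n)\le1/2$.

## 4 Main Theorems: Lower Bounds for Interpolating Learners

We treat quadratic losses first, and then general losses in two ranges of $d$.

### 4.1 Quadratic Setting

**Theorem 4.** *For all $n,d\ge1$,*
$$R_{\rm quad}(n,d)=\Omega\Big(\min\Big\{1,\frac{\log(d+1)}n\Big\}\Big).$$

This is the direct form of the replication argument, with one coordinate for each copy. It gives constant risk only in exponential dimension, and Theorem 9 shows that quadratics can do no better. The proof is in Appendix A.

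### 4.2 General Setting: $d=\Omega(n)$

**Theorem 5.** *If $d\ge400n$, then $R_{\rm sm}(n,d)=\Omega(1)$ and $R_{\rm Lip}(n,d)=\Omega(1)$.*

Burla and Livni (2026) give one nonsmooth, non-realizable distribution on which every empirical minimizer is bad. In Theorem 5 a perfect empirical minimizer always exists, and the obstacle is that the sample does not identify it. Theorem 8 shows that linear dimension is necessary. The proof is in Appendix B.1.

### 4.3 General Setting: $d=O(n)$

**Theorem 6.** *If $d\le400n$, then*
$$R_{\rm sm}(n,d)=\Omega\Big(\frac{\sqrt d}n\Big),\qquad R_{\rm Lip}(n,d)=\Omega\Big(\frac{d^{3/4}}n\Big).$$

One might expect Theorem 5 to give $\Omega(d/n)$, by making only about $d$ of the $n$ examples informative. However, the number of informative examples then fluctuates by about $\sqrt d$, which spoils the calibration of the copies. Appendix B.2 uses an instance that tolerates this fluctuation. The next section shows that the resulting exponents are the true ones.

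## 5 Upper Bounds for the Minimum-Norm Interpolator

Any $w\in C_{z_1}\cap\dots\cap C_{z_n}$ satisfies $\langle w_n,w-w_n\rangle\ge0$, and hence $\|w-w_n\|^2\le\|w\|^2-\|w_n\|^2$. Taking $w=w^*$ gives $\|w_n\|\le1$ and $\|w_n-w^*\|\le1$, so $F(w_n)\le1$. Taking $w=w_{n+1}$ gives
$$\operatorname{dist}(w_n,C_{z_{n+1}})^2\le\|w_{n+1}\|^2-\|w_n\|^2.\tag{2}$$
Summing (2) controls the risk on average over sample sizes, as in Liang and Recht (2023). We need to control a single increment.

### 5.1 Smooth and Lipschitz Losses

The following lemma is the main tool. It is proved in Appendix C.

**Lemma 7.** *Let $K_1,K_2,\dots$ be i.i.d. random compact convex subsets of $\mathbb R^d$, possibly empty, and let $P_m=\Pr[K_1\cap\dots\cap K_m\ne\emptyset]$. For $n\ge d$,*
$$P_n-P_{n+1}\le2\sqrt\kappa,\qquad\text{where }\kappa=\frac d{(n+1)(n+1-d)}.$$

**Theorem 8.** *Let $D$ be realizable and $n\ge d$. For smooth losses, $\mathbb EF(w_n)\le\sqrt\kappa$. For Lipschitz losses, $\mathbb EF(w_n)\le\big(2d\sqrt\kappa/(n+1)\big)^{1/2}$. When $n\ge2d$, these bounds are at most $\sqrt{2d}/n$ and $2d^{3/4}/n$, respectively.*

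*Proof.* For $t\in[0,1]$, let $K_i=C_{z_i}\cap\{w:\|w\|^2\le t\}$. Then $\|w_m\|^2\le t$ exactly when $K_1,\dots,K_m$ have a common point. By (2) and Lemma 7,
$$\mathbb E\operatorname{dist}(w_n,C_{z_{n+1}})^2\le\int_0^1\Big(\Pr\big[\|w_n\|^2\le t\big]-\Pr\big[\|w_{n+1}\|^2\le t\big]\Big)dt\le2\sqrt\kappa.$$
With (1), this proves the smooth case. By Lemma 14, the distance is nonzero with probability at most $d/(n+1)$. The Cauchy–Schwarz inequality then proves the Lipschitz case. Finally, $\kappa\le2d/n^2$ when $n\ge2d$. ∎

### 5.2 Quadratic Losses

For quadratics a standard matrix Chernoff argument suffices.

**Theorem 9.** *For quadratic losses and realizable $D$, $\mathbb EF(w_n)\le\ln(d+1)/n$.*

*Proof.* Write $f(w,z)=\frac12(w-w^*)^\top H_z(w-w^*)$ with $0\preceq H_z\preceq I$. Put $\Sigma=\mathbb EH_z$ and $c=1-1/e$. Since $e^{-H_z}\preceq I-cH_z$, we have $\log\mathbb Ee^{-H_z}\preceq\mathbb Ee^{-H_z}-I\preceq-c\Sigma$.

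Independent random symmetric matrices satisfy $\mathbb E\operatorname{tr}\exp(\sum_iX_i)\le\operatorname{tr}\exp(\sum_i\log\mathbb Ee^{X_i})$ (Tropp, 2012, Lemma 3.4). Hence $Y=cn\Sigma-\sum_iH_{z_i}$ has $\mathbb E\operatorname{tr}e^Y\le d$. By Jensen's inequality, $\Lambda=\max\{0,\lambda_{\max}(Y)\}$ has $\mathbb E\Lambda\le\ln(d+1)$.

The vector $v=w_n-w^*$ satisfies $\|v\|\le1$ and $H_{z_i}v=0$ for all $i$. Therefore $F(w_n)=v^\top Yv/(2cn)\le\Lambda/n$. ∎

## 6 Proof Overviews

We describe the lower-bound construction in three stages. Full proofs are in the appendices.

We begin with $M$ copies, one of which is the hidden solution. Each example eliminates each wrong copy independently with probability $\rho$. A wrong copy survives $n$ examples with probability $(1-\rho)^n$, and we take $M\approx(1-\rho)^{-n}$. With constant probability exactly one wrong copy survives. Zhang, Teng and Zhang start GD on their exceptional copy. Our learner is arbitrary, so we instead make the interpolators exactly the affine or convex combinations of the survivors. The two survivors are equally likely to be the solution, so the learner often gives the wrong one weight at least $1/2$. The calibration matters in both directions: with many more copies, the learner could spread its weight thinly.

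Next we reduce the dimension. As in Feldman (2016), we represent the copies by nearly orthogonal vectors in dimension $O(\log M)$. The difficulty is that an intersection of convex hulls can be much larger than the convex hull of the common points. We repair this with $O(n)$ further coordinates, which hold the coefficients of a polynomial $p$ and of $p^2$. An example reveals one value $p(s)=y$. Since $(p(s)-y)^2$ is an affine function of the new coordinates, every example defines a face of one polytope, and faces intersect as required. The residue of $y$ modulo a prime lists the eliminated copies, and a secret-sharing argument shows that $y$ reveals almost nothing more about the solution. The new coordinates are scaled by a tiny factor. Like the weak coupling of Zhang, Teng and Zhang, they matter only to a learner that fits the sample very closely.

Finally we use $b$ independent blocks of copies, with $\rho=1/(2b)$ and each block scaled by about $b^{-1/2}$. Each block now needs $b$ times fewer dimensions, and the calibration survives a change of $b$ in the sample size. A fresh informative example still eliminates a heavily weighted copy in some block with constant probability, which costs distance $\Omega(b^{-1/2})$. Taking $b\approx\sqrt d$ and making a fraction about $d/n$ of the examples informative gives risk of order $(d/n)\,\ell(d^{-1/4})$. These are the two rates of Theorem 6.

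## 7 Additional Related Work

Replication in SCO goes back to Shalev-Shwartz et al. (2009). Zhang, Teng and Zhang credit their use of it to Amir et al. (2021) and Sekhari et al. (2021). For arbitrary ERMs with smooth realizable losses, Zhang, Yang and Jin (2017) proved the bound $\tilde O(d/n)$. Schliserman and Koren (2026) obtain a nearly optimal dimension-free rate for the last iterate of SGD. This does not conflict with our bounds, since that iterate need not interpolate.

Lower bounds for all interpolators are known in noisy linear regression, where the cost comes from fitting the noise (Muthukumar et al., 2020; Zhou et al., 2020). In classification, indistinguishable consistent hypotheses underlie lower bounds for proper learners (Daniely and Shalev-Shwartz, 2014; Bousquet et al., 2020).

Our encoding borrows from the secret-sharing schemes of Shamir (1979) and Asmuth and Bloom (1983). Jafar et al. (2025) used secret sharing for a different lower bound in learning theory. Exposing a face by a squared polynomial is the classical argument for neighborly polytopes (Gale, 1963).

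Lemma 7 relies on the collapsibility theorem of Wegner (1975), which Kalai (1984) used to count intersecting subfamilies. The terms in our count are finite analogues of the beta laws of Campi and Garatti (2008). Their results control how often a new constraint is violated, where order $d/n$ is sharp. Lemma 7 controls how much the optimal value moves.

## 8 Conclusion

We determined the sample complexity of the best interpolating learner in realizable SCO for quadratic, smooth and Lipschitz losses. The minimum-norm rule is optimal in all three cases.

Two limitations remain. We do not determine the risk throughout the window $n/2<d<400n$, in which it rises to a constant. This affects only the constant in front of $d$ in Corollary 3. Also, our lower bounds concern exact interpolation, and we do not determine how the dependence on $d$ changes when a polynomially small training loss is allowed.

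## Appendix A. Missing Proofs from Section 4.1

*Proof of Theorem 4.* The case $d=1$ follows from Lemma 15. Let $d\ge2$ and
$$\rho=1-d^{-1/n}\ge\tfrac12\min\{1,(\ln d)/n\}.$$
An example is a proper subset $z$ of $[d]$, with the affine set
$$C_z=\Big\{w:\sum_aw(a)=1,\ \ w(a)=0\text{ for all }a\in z\Big\}.$$
For $\theta\in[d]$, the distribution $D_\theta$ excludes $\theta$ from $z$ and includes every other index independently with probability $\rho$. It is realized by the $\theta$-th basis vector.

Draw $\theta$ uniformly and let $V=[d]\setminus\bigcup_iz_i$. Then $|V|-1$ is binomial with parameters $d-1$ and $1/d$, so
$$\Pr[|V|=2]=(1-1/d)^{d-1}\ge1/e.$$
The sample has the same likelihood under every $\theta\in V$. Hence, given the sample and the learner's output, $\theta$ is uniform on $V$.

An interpolator $w$ is supported on $V$ and its coordinates sum to one. If $|V|=2$, choose $a\in V$ with $w(a)\ge1/2$. With probability $1/2$ we have $a\ne\theta$. A fresh example then contains $a$ with probability $\rho$, in which case $\operatorname{dist}(w,C_z)\ge1/2$. The risk averaged over $\theta$ is therefore at least $\rho/(16e)$. ∎

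## Appendix B. Missing Proofs from Section 4.2 and Section 4.3

Both theorems follow from one lemma, proved in Appendix B.3.

**Lemma 10.** *Let $b\ge1$, $k\ge3b$ and $d\ge400k$ be integers. There are finitely many polytopes $C_z\subset\mathbb R^d$ and a finite family $(D_\xi)_{\xi\in\Xi}$ of realizable distributions with the following property. Let $k-b\le m\le k$, and let $\mathcal A$ interpolate samples of size $m$ under every $D_\xi$. If $\xi$ is uniform on $\Xi$ and $(S,z)\sim D_\xi^{m+1}$, then*
$$\Pr\Big[\operatorname{dist}(\mathcal A[S],C_z)\ge\frac1{8\sqrt b}\Big]\ge2^{-8}.$$

### B.1 Proof of Theorem 5

For $n\le2$, use Lemma 15. For $n\ge3$, apply Lemma 10 with $k=m=n$ and $b=1$. The risk averaged over $\xi$ is at least $2^{-8}\ell(1/8)$. ∎

### B.2 Proof of Theorem 6

Let $k=\lfloor d/400\rfloor\le n$. If $k<169$, then $d$ is bounded by a constant and Lemma 15 suffices. Otherwise put $b=\lceil4\sqrt k\rceil$, so that $3b\le13\sqrt k\le k$.

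Add to the instance of Lemma 10 a blank example $\bot$ with $C_\bot=\mathbb R^d$. Draw each example from $D_\xi$ with probability
$$\nu=\frac{k-b/2}n\in\Big[\frac k{2n},1\Big),$$
and let it be blank otherwise. These distributions are realizable.

The number $m$ of nonblank training examples has mean $k-b/2$ and variance at most $k$. By Chebyshev's inequality, $k-b\le m\le k$ with probability at least $1-4k/b^2\ge3/4$. The positions of the blanks are independent of $\xi$. Given these positions, an interpolating learner acts as an interpolating learner on $m$ examples from $D_\xi$. By Lemma 10, its risk averaged over $\xi$ is at least
$$\frac34\cdot\nu\cdot2^{-8}\,\ell\Big(\frac1{8\sqrt b}\Big).$$
Since $b=\Theta(\sqrt k)$ and $k=\Theta(d)$, this is $\Omega(\sqrt d/n)$ for $\ell(t)=t^2/2$ and $\Omega(d^{3/4}/n)$ for $\ell(t)=t$. ∎

### B.3 Proof of Lemma 10

We describe the instance, state three supporting lemmas and deduce Lemma 10. The supporting lemmas are proved in Appendix B.4.

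**Copies and clues.** Put
$$\rho=\frac1{2b},\qquad M=1+\big\lceil(1-\rho)^{-k}\big\rceil.$$
A *copy* is a pair $(j,a)\in[b]\times[M]$, and $j$ is its *block*. A *clue* is a map $\omega:[b]\times[M]\to[2b]$. It *eliminates* $(j,a)$ if $\omega(j,a)=1$. Let $\mathcal G$ be the set of clues. For $\theta\in[M]^b$, let $\mathcal G_\theta$ be the set of clues that eliminate no $(j,\theta_j)$. Its size does not depend on $\theta$. A uniform element of $\mathcal G_\theta$ eliminates each of the other copies independently with probability $\rho$.

Consider the following game. The vector $\theta$ is uniform on $[M]^b$, and given $\theta$ the clues $\omega_1,\dots,\omega_{m+1}$ are i.i.d. uniform on $\mathcal G_\theta$. Let $V_j$ be the set of $a\in[M]$ such that none of the first $m$ clues eliminates $(j,a)$. A randomized player sees these $m$ clues and returns a probability vector $\lambda_j$ on $V_j$ for each $j$. Let $\mathcal E$ be the event that $\omega_{m+1}$ eliminates some $(j,a)$ with $\lambda_j(a)\ge1/2$.

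**Lemma 11.** *If $k-b\le m\le k$, then $\Pr[\mathcal E]\ge9/1024$ for every player.*

**Polynomials.** Identify $\mathcal G$ with $\{0,\dots,|\mathcal G|-1\}$. Let $N=(k+1)^2$, choose distinct primes $q_1,\dots,q_N>\max\{N,|\mathcal G|\}$, and put
$$Q=\prod_{s=1}^Nq_s,\qquad L=2^{10}Q(k+1)(N+1)^k.$$
Let $\mathcal P$ be the set of polynomials of degree at most $k$ with coefficients in $\{0,\dots,LQ-1\}$. For a vector $r\in\prod_s\{0,\dots,q_s-1\}$, define
$$\mathcal P_r=\{p\in\mathcal P:\ p(s)\equiv r_s\pmod{q_s}\text{ for all }s\in[N]\}.$$

**Lemma 12.** *Every $\mathcal P_r$ has size $|\mathcal P|/Q$. If $r$ and $r'$ agree on a set $I\subseteq[N]$ with $|I|\le k$, then the laws of $(p(s))_{s\in I}$ for $p$ uniform on $\mathcal P_r$ and for $p$ uniform on $\mathcal P_{r'}$ have total variation distance at most $2^{-10}$.*

**The instance.** Let $d_0=\lceil256\ln M\rceil$. There are unit vectors $u_1,\dots,u_M\in\mathbb R^{d_0}$ with $|\langle u_a,u_{a'}\rangle|\le1/8$ for $a\ne a'$. Indeed, for normalized random sign vectors, Hoeffding's inequality bounds the failure probability by $2\binom M2e^{-d_0/128}<1$.

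Since $M\le3e^{k/b}$ and $k/b\ge3$, we have $\ln M\le1.4k/b$. Hence $bd_0\le359k$.

Let $\Xi$ be the set of pairs $\xi=(\theta,p)\in[M]^b\times\mathcal P$ such that $p(s)\bmod q_s$ lies in $\mathcal G_\theta$ for every $s\in[N]$. Define
$$w_\xi=\Big(\frac{u_{\theta_1}}{2\sqrt b},\dots,\frac{u_{\theta_b}}{2\sqrt b},\ \beta\operatorname{coef}(p),\ \beta\operatorname{coef}(p^2)\Big).$$
Here $\operatorname{coef}$ lists the coefficients, and $\beta>0$ is small enough that $\|w_\xi\|\le1$ for all $\xi$. This uses $bd_0+3k+2\le400k$ coordinates, and we pad with zeros to dimension $d$.

The examples are the pairs $(s,p(s))$ with $s\in[N]$ and $(\theta,p)\in\Xi$. For an example $z=(s,y)$, set
$$C_z=\operatorname{conv}\{w_{(\theta,p)}:(\theta,p)\in\Xi,\ p(s)=y\},\qquad\omega(z)=y\bmod q_s\in\mathcal G.$$
For $\xi=(\theta,p)$, the distribution $D_\xi$ returns $(s,p(s))$ with $s$ uniform on $[N]$. It is realized by $w_\xi$.

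**Lemma 13.** *Let $m\ge1$ and $w\in C_{z_1}\cap\dots\cap C_{z_m}$, and define $V_j$ from the clues $\omega(z_1),\dots,\omega(z_m)$. There are probability vectors $\lambda_j$ on $V_j$, determined by $w$, with the following property. If $z$ is any example whose clue eliminates some $(j,a)$ with $\lambda_j(a)\ge1/2$, then $\operatorname{dist}(w,C_z)\ge1/(8\sqrt b)$.*

*Proof of Lemma 10.* Let $s_1,\dots,s_{m+1}$ be the evaluation points of the training examples and the test example. They are independent of $\xi$, and they are distinct with probability at least $1-\binom{k+1}2/N\ge1/2$. Fix distinct values and put $I=\{s_1,\dots,s_m\}$.

Let $r=(p(s)\bmod q_s)_{s\in[N]}$. The sets $\mathcal P_r$ have equal sizes, and so do the sets $\mathcal G_\theta$. A uniform $\xi\in\Xi$ can therefore be generated by drawing $\theta$ uniformly, then $r$ uniformly from $\mathcal G_\theta^N$, and then $p$ uniformly from $\mathcal P_r$. In particular, $\theta$ and the clues $\omega_i=r_{s_i}$ are distributed as in the game.

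We turn $\mathcal A$ into a player. Given $\omega_1,\dots,\omega_m$, the player proceeds as follows.

1. By a fixed rule, it picks $\theta'\in\prod_jV_j$ and $r'\in\mathcal G_{\theta'}^N$ with $r'_{s_i}=\omega_i$ for $i\le m$.
2. It draws $p'$ uniformly from $\mathcal P_{r'}$ and runs $\mathcal A$ on the sample $(s_i,p'(s_i))_{i\le m}$.
3. It returns the vectors $\lambda_j$ that Lemma 13 assigns to the output.

The simulated sample has positive probability under $D_{(\theta',p')}$, so $\mathcal A$ interpolates it almost surely. Its clues are $\omega_1,\dots,\omega_m$. The player is thus valid, and $\Pr[\mathcal E]\ge9/1024$ by Lemma 11.

Now condition on $(\theta,r)$, which fixes $r'$ and $\omega_{m+1}$. Since $r$ and $r'$ agree on $I$, Lemma 12 shows that the real and simulated samples are within $2^{-10}$ in total variation. Hence the vectors $\lambda_j$ obtained from the real output $\mathcal A[S]$ satisfy $\mathcal E$ with probability at least $9/1024-1/1024=2^{-7}$. On this event Lemma 13 gives the required distance. Multiplying by the probability of distinct evaluation points gives $2^{-8}$. ∎

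### B.4 Proofs of the Supporting Lemmas

*Proof of Lemma 11.* A copy $(j,a)$ with $a\ne\theta_j$ survives the first $m$ clues with probability $\pi=(1-\rho)^m$. Since $m\ge2b$, we have $\pi\le1/2$. The mean number of such survivors in a block is $\mu=(M-1)\pi$. Since $k-b\le m\le k$ and $(1-\rho)^b\ge1/2$,
$$1\le\mu\le(1-\rho)^{-b}+\pi\le3.$$
Using $1-\pi\ge4^{-\pi}$, we obtain
$$\Pr[|V_j|=2]=\mu(1-\pi)^{M-2}\ge\mu4^{-\mu}\ge\frac3{64}.$$

Let $X$ count the blocks $j$ in which some $a\ne\theta_j$ has $\lambda_j(a)\ge1/2$. Given the first $m$ clues and the player's output, $\theta$ is uniform on $\prod_jV_j$. If $|V_j|=2$, one of the two survivors has weight at least $1/2$, and it differs from $\theta_j$ with probability $1/2$. Hence $\mathbb EX\ge3b/128$.

Given everything except $\omega_{m+1}$, the probability of $\mathcal E$ is at least
$$1-(1-\rho)^X\ge\rho X-\tfrac12(\rho X)^2\ge\tfrac34\rho X,$$
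because $\rho X\le1/2$. Taking expectations gives $\frac34\cdot\frac1{2b}\cdot\frac{3b}{128}=\frac9{1024}$. ∎

*Proof of Lemma 12.* Fix all coefficients except the constant one, which ranges over $LQ$ consecutive integers. By the Chinese remainder theorem, each residue vector occurs exactly $L$ times. This proves the first claim.

Let $\Delta(x)=\prod_{s\in I}(x-s)$. For $s\in[N]\setminus I$, the number $\Delta(s)$ is a product of nonzero integers of absolute value less than $q_s$, so it is invertible modulo $q_s$. Hence there is $c\in\{0,\dots,Q-1\}$ with
$$c\,\Delta(s)\equiv r'_s-r_s\pmod{q_s}\qquad\text{for all }s\in[N],$$
where both sides vanish for $s\in I$.

The injective map $p\mapsto p+c\Delta$ preserves the values on $I$ and changes the residue vector from $r$ to $r'$. It moves each of the $k+1$ coefficients by at most $Q(N+1)^k$. It therefore sends at most a fraction $(k+1)(N+1)^k/L$ of $\mathcal P$ outside $\mathcal P$. These polynomials form at most a fraction $Q(k+1)(N+1)^k/L=2^{-10}$ of $\mathcal P_r$.

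The rest of $\mathcal P_r$ is mapped into $\mathcal P_{r'}$. Extend this partial map to a bijection $\mathcal P_r\to\mathcal P_{r'}$. It couples the two uniform laws so that the values on $I$ agree with probability at least $1-2^{-10}$. ∎

*Proof of Lemma 13.* For each example $z=(s,y)$ there is an affine function $\phi_z$ on $\mathbb R^d$ with
$$\phi_z(w_{(\theta,p)})=p(s)^2-2yp(s)+y^2=(p(s)-y)^2.$$
This holds because $p(s)$ and $p(s)^2$ are linear in $\operatorname{coef}(p)$ and $\operatorname{coef}(p^2)$, respectively. The function $\phi_z$ vanishes on $C_z$.

Write $w=\sum_{\xi\in\Xi}\gamma_\xi w_\xi$ as a convex combination, taking the weight vector of least norm for definiteness. For each $z_i=(s_i,y_i)$,
$$0=\phi_{z_i}(w)=\sum_{(\theta,p)\in\Xi}\gamma_{(\theta,p)}\,(p(s_i)-y_i)^2.$$
So every $(\theta,p)$ of positive weight has $p(s_i)=y_i$ for all $i$. By the definition of $\Xi$, it has $\omega(z_i)\in\mathcal G_\theta$ for all $i$, and hence $\theta_j\in V_j$ for all $j$. Let $\lambda_j$ be the law of $\theta_j$ under $\gamma$. The $j$-th block of $w$ is then $\frac1{2\sqrt b}\sum_a\lambda_j(a)u_a$.

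Suppose $\lambda_j(a)\ge1/2$ and $\omega(z)$ eliminates $(j,a)$. Let $v\in\mathbb R^d$ be the unit vector equal to $u_a$ in block $j$ and zero elsewhere. Then
$$\langle v,w\rangle\ge\frac1{2\sqrt b}\Big(\frac12-\frac1{16}\Big)=\frac7{32\sqrt b}.$$
Every point $w_{(\theta,p)}$ in the definition of $C_z$ has $\theta_j\ne a$. Thus $\langle v,\cdot\rangle\le\frac2{32\sqrt b}$ on $C_z$, and $\operatorname{dist}(w,C_z)\ge\frac5{32\sqrt b}\ge\frac1{8\sqrt b}$. ∎

## Appendix C. Missing Proofs from Section 5

The *nerve* of sets $K_1,\dots,K_U$ is the simplicial complex whose faces are the index sets $J\subseteq[U]$ with $\bigcap_{i\in J}K_i\ne\emptyset$. We use the following theorem of Wegner (1975).

> The nerve of a finite family of convex sets in $\mathbb R^d$ can be reduced to the empty complex by repeating this step: choose a face $\sigma$ with $|\sigma|\le d$ that lies in a unique maximal face $\tau$, and delete all faces $J$ with $\sigma\subseteq J\subseteq\tau$.

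In particular, each nonempty face lies in exactly one of the deleted intervals $[\sigma,\tau]$.

*Proof of Lemma 7.* Put $g=n+1-d\ge1$ and $h=\lfloor1/(2\sqrt\kappa)\rfloor$. Since $1/(h+1)\le2\sqrt\kappa$, it suffices to prove $P_n-P_{n+1}\le1/(h+1)$. This is trivial if $h=0$, so assume $h\ge1$. We have $1/\kappa=g^2/d+g<(g+1)^2$, so the integer $2h$ is at most $g$. In particular, $n-h\ge d$.

Take $U>n+1$ and apply Wegner's theorem to $K_1,\dots,K_U$. For $d\le m\le n+1$, let $\hat P_m$ be the fraction of the $m$-subsets of $[U]$ that are faces. Then $\mathbb E\hat P_m=P_m$. Moreover, $\hat P_m$ is the sum over the intervals of
$$t_m=\binom{v-j}{m-j}\Big/\binom Um,\qquad\text{where }j=|\sigma|\le d,\quad v=|\tau|.$$

Define
$$\delta_U=\frac{h(n+1)}{U-n},\qquad c_U=\max_{0\le x\le1}(1-x)(x+\delta_U)^h.$$
We claim that every interval satisfies
$$t_n-t_{n+1}\le\sqrt e\,c_U\,t_{n-h}.\tag{3}$$
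This is clear if $t_n\le t_{n+1}$. Otherwise $v\ge n$ and $x=t_{n+1}/t_n$ lies in $[0,1)$. For $n-h\le m\le n$,
$$\frac{t_{m+1}}{t_m}=\frac{v-m}{U-m}\,a_m,\qquad\text{where }a_m=\frac{m+1}{m+1-j}.$$
In this range $m+1-j\ge g-h\ge g/2$, so
$$\frac{a_m}{a_n}=1+\frac{j(n-m)}{(m+1-j)(n+1)}\le1+2\kappa h\le1+\frac1{2h}.$$
Also $\frac{v-m}{U-m}\le\frac{v-n}{U-n}+\frac h{U-n}$ and $a_n\le n+1$. Together these give
$$\frac{t_{m+1}}{t_m}\le\Big(1+\frac1{2h}\Big)(x+\delta_U).$$
Multiplying over $m=n-h,\dots,n-1$ yields $t_n\le\sqrt e\,(x+\delta_U)^h\,t_{n-h}$. Since $t_n-t_{n+1}=(1-x)t_n$, this proves (3).

Sum (3) over the intervals, use $\hat P_{n-h}\le1$, and take expectations. This gives $P_n-P_{n+1}\le\sqrt e\,c_U$. As $U\to\infty$,
$$c_U\to\max_{0\le x\le1}(1-x)x^h=\frac1{h+1}\Big(1+\frac1h\Big)^{-h}\le\frac1{2(h+1)}.$$
Since $\sqrt e<2$, the lemma follows. ∎

## Appendix D. Minor Proofs

### D.1 Probability of Violating a Fresh Example

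The next lemma is the support-constraint bound of Calafiore and Campi (2005). We include its proof for completeness.

**Lemma 14.** *For realizable $D$ and $n\ge0$, $\Pr[w_n\notin C_{z_{n+1}}]\le d/(n+1)$.*

*Proof.* We claim that, for all but at most $d$ indices $i\in[n+1]$, deleting $z_i$ leaves the minimum-norm interpolator $w_{n+1}$ unchanged. This is clear if $w_{n+1}=0$.

Otherwise, the open ball of radius $\|w_{n+1}\|$ about the origin and the sets $C_{z_1},\dots,C_{z_{n+1}}$ have no common point. By Helly's theorem, some subfamily of at most $d+1$ members has no common point, and it must include the ball. Deleting an example outside this subfamily cannot lower the minimum norm, so it leaves the unique minimizer unchanged. This proves the claim, and the lemma follows by exchangeability. ∎

### D.2 Rates for Unrestricted Learners

**Lemma 15.** *Without the interpolation constraint, the optimal risk is $\Theta(1/n)$ for quadratic and smooth losses, and $\Theta(\sqrt{\min\{d,n\}}/n)$ for Lipschitz losses.*

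*Proof.* For the lower bound we add random signs to the unobserved-coordinate instance of Zhang, Teng and Zhang. Let $d'=\min\{d,2n\}$. Choose the first $d'$ coordinates of $w^*$ independently and uniformly from $\{\pm1/\sqrt{d'}\}$, and set the others to zero. To draw an example, pick $i$ uniformly from $[2n]$. Its set is $\{w:w(i)=w^*(i)\}$ if $i\le d'$, and $\mathbb R^d$ otherwise.

Each index is absent from the sample with probability $(1-\frac1{2n})^n\ge\frac12$. Its sign is then uniform given the sample. By convexity, the risk is at least $\frac{d'}{4n}\ell(1/\sqrt{d'})$. This equals $1/(8n)$ in the quadratic case and $\sqrt{d'}/(4n)$ in the Lipschitz case.

For the upper bound, return $w_m$ with $m$ uniform on $\{\lfloor n/2\rfloor,\dots,n\}$. For a fresh example $z$, summing (2) gives $\mathbb E\operatorname{dist}(w_m,C_z)^2\le2/n$. Lemma 14 gives $\Pr[w_m\notin C_z]\le\min\{1,2d/n\}$. Now apply (1), together with the Cauchy–Schwarz inequality in the Lipschitz case. ∎

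### D.3 Proof of Corollary 3

The upper bounds are Theorems 8 and 9, and the quadratic lower bound is Theorem 4. For the other two lower bounds, let $\alpha=1/2$ or $\alpha=3/4$, and suppose $n\le c(d+d^\alpha/\epsilon)$ with $c\le1/800$.

If $d\ge400n$, Theorem 5 gives $R(n,d)>\epsilon_0$ for a small absolute constant $\epsilon_0$. Otherwise $cd\le n/2$, so $n\le2c\,d^\alpha/\epsilon$. Theorem 6 then gives $R(n,d)=\Omega(\epsilon/c)$, which exceeds $\epsilon$ when $c$ is small enough. ∎
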